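# Minimax-Optimal Proximal Algorithms for Smoothed Online Convex Optimization with Predictions and General Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization (SOCO) with a lookahead window of length $W$. The stage costs are $G$-Lipschitz, $\mu$-strongly convex and possibly non-smooth. The switching cost is convex, $l_g$-smooth and at most $\frac\gamma2\|x-y\|^2$. We determine the dimension-free minimax dynamic regret per unit of path length, up to an absolute constant, for all values of $G,\mu,\gamma,l_g$ and $W$. This includes $l_g=\infty$, that is, non-smooth switching costs. As $W$ grows, the regret is first flat, then decays as $W^{-2}$, and finally decays exponentially. The upper bound is attained by a Receding Horizon Peaceman–Rachford (RHPR) algorithm, which takes $W$ proximal steps on the stage costs per stage and needs only gradients of a smooth switching cost. Measured against the squared path length, its exponential rate is also optimal for every individual smooth switching cost.

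## 1 Introduction

Changing a decision is rarely free: generators have ramping costs and vehicles spend energy to move. SOCO models this by charging a stage cost $f_t(x_t)$ and a switching cost $g(x_t,x_{t-1})$ at each time $t$. In SOCO with predictions, the learner sees $f_t,\dots,f_{t+W-1}$ before choosing $x_t$. We ask how much this window is worth, and whether a cheap algorithm can extract all of its value.

Senapati, Shenai and Rajawat [1] treated non-smooth stage costs together with general smooth switching costs. Write $\kappa=\gamma/\mu$, and let $\mathcal P_N$ be the path length of the stage minimizers. Their main theorem bounds the regret of Receding Horizon Alternating Proximal Descent (RHAPD) by
$$G(1+\kappa)(1+c)^{-W}\,\mathcal P_N ,$$
where $c\le \mu/(8l_g)$ for every step size when $\mu\le l_g$.

We replace this bound by the optimal one. Let $\ell=l_g/2$. One may assume $\gamma\le\ell$ (Section 3). Define
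$$Q=1+\frac{4\ell}{\mu},\qquad q=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad U_W=q^{1-W}\sum_{j=0}^{W-1}q^{2j},\qquad \Lambda_W=\frac{\kappa^2}{\sqrt{1+\kappa}\,(\kappa+U_W^2)} .$$
If $\ell=\infty$, then $q=1$ and $U_W=W$. We prove that **the minimax regret is $\Theta(G\Lambda_W\mathcal P_N)$, with absolute constants.** For $\kappa\ge1$ there are three regimes:
$$\Lambda_W\asymp\begin{cases}\sqrt\kappa, & W\le\sqrt{\gamma/\mu},\\ \kappa^{3/2}\,W^{-2}, & \sqrt{\gamma/\mu}\le W\le\sqrt{\ell/\mu},\\ \kappa^{3/2}(\mu/\ell)\,q^{2W}, & W\ge\sqrt{\ell/\mu}.\end{cases}$$

| Algorithm | $f_t$ (strongly convex) | $g$ | Dependence on $W$ |
|---|---|---|---|
| RHAG [2] | smooth | quadratic | $(1-Q_f^{-1/2})^{W}$ |
| RHTM [3] | smooth, unconstrained | smooth | $(1-Q_f^{-1/2})^{2W}$ |
| RHAPD [1] | non-smooth | smooth | $(1+c)^{-W}$ |
| RHPR (Theorem 1) | non-smooth | smooth or not | $\Lambda_W$ |
| Lower bound (Theorem 2) | non-smooth | smooth or not | $\Lambda_W$ |

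*Table 1. Regret bounds for SOCO with predictions. Here $Q_f\ge Q$ is the condition number of the total cost when the stage costs are smooth.*

### 1.1 Contributions

Theorem 1 shows that RHPR has regret at most $240\,G\Lambda_W\mathcal P_N$. For ill-conditioned problems, this improves the exponent in [1] from order $W\mu/l_g$ to order $W\sqrt{\mu/l_g}$, and the prefactor from $\kappa$ to $\sqrt\kappa$. It also gives $W^{-2}$ decay with no smoothness at all.

Theorem 2 is a matching lower bound for all parameters, valid for randomized algorithms with unlimited computation. Theorem 3 shows that $q^2$ is the exact decay rate for each fixed smooth switching cost.

One hypothesis differs from [1]. We impose the conditions on $g$ on the whole space, whereas [1] needs them only on the feasible set. Both switching costs used in [1] satisfy our version. Under the weaker version, Proposition 1 still obtains the optimal rate $q^{2W}$, with a larger prefactor. The paper is theoretical, and the absolute constants are not optimized.

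## 2 Related Work

### 2.1 Dynamic Regret

Regret against a moving comparator goes back to [9]. Bounds linear in the path length for strongly convex costs appear in [10]. With switching costs and $W=1$, regularized online balanced descent attains the optimal competitive ratio, which has order $\sqrt\kappa$ [7]; see [8] for recent developments. Our initialization makes the same square-root trade-off between tracking and moving.

### 2.2 Smoothed Online Convex Optimization

Li, Qu and Li [2] observed that $W$ iterations of an offline first-order method can be executed online, and we use their schedule. They also proved a lower bound with rate $q^{2W}$ for the quadratic switching cost, by hiding random signs beyond the window. Theorem 2 uses this device with a new, non-quadratic switching cost.

Triple momentum was brought to this setting in [3], and general smooth switching costs with noisy predictions were treated in [4]. Predictive control, which solves a full window problem at each stage, has exponential guarantees for smooth costs [5]. Competitive ratios $1+O(1/W)$ hold under weak structural conditions [6]. To our knowledge, no earlier result separates the roles of $\gamma$ and $l_g$, or is tight for the class of [1].

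### 2.3 Operator Splitting

Peaceman–Rachford splitting [11] with exact resolvents contracts by a factor of the form $q$ [12, 13]. Varying the step sizes to turn strong convexity into a $k^{-2}$ rate is an idea from primal-dual methods [14]. Our step sizes interpolate between these two behaviors.

Our inner loop is in the spirit of gradient sliding [15]. Its potential $\Psi$ also appears in analyses of triple momentum and ITEM [16, 17]. The proximal versions of those methods [18] could be run on the schedule of [2]. Their rate $(1-Q^{-1/2})^{2W}$ has about half the exponent of $q^{2W}$ when $Q$ is large.

**Notation.** Norms are Euclidean. Subscripts denote time and superscripts denote iterations. A vector without a time subscript collects all times. The convex conjugate of $\phi$ is $\phi^*$, and $\operatorname{prox}_\phi(y)=\arg\min_x \phi(x)+\frac12\|x-y\|^2$. We set $1/\infty=0$.

## 3 Problem Formulation

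Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $x_0\in\mathcal X$. After a translation, $x_0=0$. The offline problem is
$$\min_{x\in\mathcal X^N}\ J(x)=\sum_{t=1}^N f_t(x_t)+g(x_t,x_{t-1}),$$
with minimizer $x^\star$. An online algorithm knows $\mathcal X$, $g$, $N$ and the parameters below. It chooses $x_t$ from $f_1,\dots,f_{t+W-1}$, where $W\ge1$. Its dynamic regret is $\mathrm{Reg}=J(x)-J(x^\star)$.

Let $\theta_t=\arg\min_{\mathcal X}f_t$ and $\theta_0=x_0$. The path length and squared path length are
$$\mathcal P_N=\sum_{t=1}^N\|\theta_t-\theta_{t-1}\|,\qquad \mathcal V_N=\sum_{t=1}^N\|\theta_t-\theta_{t-1}\|^2 .$$

**A1.** Each $f_t$ is $G$-Lipschitz on $\mathcal X$.

**A2.** Each $f_t$ is continuous and $\mu$-strongly convex on $\mathcal X$.

**A3.** On $\mathbb R^d\times\mathbb R^d$, the function $g$ is convex and $l_g$-smooth, and $0\le g(x,y)\le\frac\gamma2\|x-y\|^2$. The value $l_g=\infty$ means that no smoothness is assumed.

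Under A3, the function $s\mapsto g(x+sz,y+sz)$ is convex and bounded, hence constant. Therefore $g(x,y)=h(x-y)$ for a convex $h$, and $g$ is $l_g$-smooth exactly when $h$ is $\ell$-smooth. Since $h(0)=\min h=0$, smoothness gives $h\le\frac\ell2\|\cdot\|^2$. We may thus replace $\gamma$ by $\min\{\gamma,\ell\}$, and we assume $0<\gamma\le\ell$ throughout.

Let $F(x)=\sum_tf_t(x_t)$ on $\mathcal X^N$ and $F=\infty$ elsewhere. Let $H(w)=\sum_th(w_t)$ and $(Dx)_t=x_t-x_{t-1}$. Then $J=F+H\circ D$ and $\|D\|\le2$.

By conjugate duality, $H^*\ge\frac1{2\gamma}\|\cdot\|^2$, and $\psi:=H^*-\frac1{2\ell}\|\cdot\|^2$ is closed and convex. Moreover $\min\psi=\psi(0)=0$, and
$$p\in\partial H(w)\iff p\in\partial\psi^*(w-p/\ell). \tag{1}$$

## 4 RHPR for Proximable Stage Costs

We first describe an offline method, then its online implementation, and then bound its regret.

### 4.1 Peaceman–Rachford Splitting with Varying Steps

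View the times as nodes of a path, with edge $t$ joining nodes $t-1$ and $t$. A *message vector* $a$ has blocks $a_t^-\in\mathbb R^d$ for $1\le t\le N$ and $a_t^+\in\mathbb R^d$ for $0\le t\le N$. Define linear maps into message vectors by
$$(Ax)_t^\pm=x_t,\quad (Bp)_t^-=p_t,\quad (Bp)_{t-1}^+=-p_t\quad(1\le t\le N),\qquad (Ax)_0^+=(Bp)_N^+=0 .$$
Then $A^\top A=2I$, $B^\top B=2I$ and $B^\top A=D$.

The step sizes are
$$\alpha_1=1,\quad\beta_0=\sqrt{2\gamma\mu},\qquad \beta_k=\beta_{k-1}+\mu\alpha_k,\quad \alpha_{k+1}=\alpha_k+\beta_k/\ell . \tag{2}$$
The averaging weights are
$$\sigma_k=\alpha_k+\alpha_{k+1},\quad \nu_k=\alpha_k(\beta_{k-1}+\beta_k),\quad \omega_k=\beta_k\sigma_k,\quad T_k=2\gamma+\sum_{j=1}^k\nu_j,\quad S_k=\gamma+\sum_{j=1}^k\omega_j .$$
We have $\mu\nu_k=\beta_k^2-\beta_{k-1}^2$ and $\omega_k/\ell=\alpha_{k+1}^2-\alpha_k^2$. Also $\sum_{j\le k}\nu_j-\sum_{j<k}\omega_j=\beta_0+\alpha_k\beta_k\ge0$. Hence
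$$T_k=\beta_k^2/\mu,\qquad \alpha_k^2=1+(S_{k-1}-\gamma)/\ell,\qquad T_k\ge S_{k-1}+\gamma . \tag{3}$$

Since $q+q^{-1}=2+\mu/\ell$, both $\beta_k$ and $U_k$ (with $U_0=0$) satisfy $y_{k+1}=(2+\mu/\ell)y_k-y_{k-1}$. So for $k\ge1$,
$$\beta_k=\mu\alpha_1U_k+\beta_0(U_k-U_{k-1}),\qquad 1\le U_k-U_{k-1}=\frac{q^{1-k}+q^k}{1+q}\le q^{1-k}. \tag{4}$$

Given $x^{(0)}\in\mathcal X^N$, set $\bar x^{(0)}=x^{(0)}$, $b^{(0)}=\beta_0Ax^{(0)}$ and $\bar v^{(0)}=0$. Iteration $k$ has two parts.

**Node step.** Compute
$$\begin{gathered}x^{(k)}=\arg\min_x\ \alpha_kF(x)+\beta_{k-1}\|x\|^2-\langle A^\top b^{(k-1)},x\rangle,\\ a^{(k)}=(\beta_{k-1}+\beta_k)Ax^{(k)}-b^{(k-1)},\qquad T_k\bar x^{(k)}=T_{k-1}\bar x^{(k-1)}+\nu_kx^{(k)}.\end{gathered} \tag{5}$$
This is one proximal step on each $f_t$ over $\mathcal X$.

**Edge step.** Let $c=B^\top a^{(k)}$, choose $v^{(k)}$ by one of the two rules below, and set
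$$p^{(k)}=\frac{c-\beta_kv^{(k)}}{\sigma_k},\qquad b^{(k)}=a^{(k)}-\sigma_kBp^{(k)},\qquad S_k\bar v^{(k)}=S_{k-1}\bar v^{(k-1)}+\omega_kv^{(k)}. \tag{6}$$

*Proximal rule (any $\ell\le\infty$).* Let $w=\operatorname{prox}_{(2\alpha_k/\beta_k)H}(c/\beta_k)$ and $p=(c-\beta_kw)/(2\alpha_k)$. Take $v^{(k)}=w-p/\ell$.

*Gradient rule ($\ell<\infty$).* Let
$$s_k=\frac{\beta_k}{\ell\sigma_k},\qquad K_k=\Big\lceil \frac{4\ell\alpha_k^2}{S_{k-1}}\Big\rceil,\qquad r_k=\Big(\frac{S_{k-1}}{S_k}\Big)^{1/K_k}.$$
Starting from $\hat v^{[0]}=\bar v^{(k-1)}$, compute for $j=1,\dots,K_k$
$$\begin{gathered}p^{[j]}=\nabla H\big((1-s_k)\hat v^{[j-1]}+s_kc/\beta_k\big),\qquad v^{[j]}=(c-\sigma_kp^{[j]})/\beta_k,\\ \hat v^{[j]}=r_k\hat v^{[j-1]}+(1-r_k)v^{[j]}.\end{gathered} \tag{7}$$
Take $v^{(k)}$ to be the average of the $v^{[j]}$ with weights proportional to $r_k^{K_k-j}$. Then $\bar v^{(k)}=\hat v^{[K_k]}$.

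### 4.2 Receding Horizon Peaceman–Rachford Algorithm

The node step separates over nodes, and the edge step separates over edges. Write $\mathrm{Node}(i,k)$ and $\mathrm{Edge}(i,k)$ for their $i$-th components at iteration $k$. The boundary messages need no oracle, since $a_0^{+,(k)}=-b_0^{+,(k-1)}$ and $b_N^{+,(k)}=a_N^{+,(k)}$.

> **Algorithm 1 (RHPR).** Input: $\eta\in(0,1]$. Set $x_0^{(0)}=x_0$. For $t=2-W,\dots,N$, do the following, skipping time indices outside $\{1,\dots,N\}$.
>
> 1. For $i=t+W-1$, set $x_i^{(0)}=(1-\eta)x_{i-1}^{(0)}+\eta\theta_i$.
> 2. For $k=1,\dots,W$, let $i=t+W-k$. Run $\mathrm{Node}(i,k)$ and then, if $k<W$, run $\mathrm{Edge}(i,k)$.
> 3. Play $\bar x_t^{(W)}$.

As in [1, 2], the stages $t\le0$ are carried out at time 1.

**Lemma 1 (Offline–Online Lemma).** *Algorithm 1 is an online algorithm, and its actions form the offline iterate $\bar x^{(W)}\in\mathcal X^N$.*

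*Proof.* Stage $t$ uses only $f_i$ with $i\le t+W-1$. The messages for $\mathrm{Node}(i,k)$ come from $\mathrm{Edge}(i,k-1)$, run one stage earlier, and from $\mathrm{Edge}(i+1,k-1)$, run just before it. For $k=1$ they come from step 1. The messages for $\mathrm{Edge}(i,k)$ come from $\mathrm{Node}(i,k)$ and from $\mathrm{Node}(i-1,k)$, run one stage earlier. The previous running averages are also already available. Finally, $\bar x^{(W)}$ is a convex combination of feasible points. ∎

**Remark 1 (Cost).** Like RHAPD, each stage uses one minimization of a stage cost and $W$ proximal steps on stage costs. By (3), the gradient rule has $K_k=4+\lceil4(\ell-\gamma)/S_{k-1}\rceil$. When $\gamma=\ell$, this is four gradients of $h$ per edge step.

In general, $\omega_j\ge2(\beta_0+\mu j)$ gives $S_k\ge(\sqrt\gamma+k\sqrt\mu)^2$, so $\sum_{k\ge0}S_k^{-1}\le(1+\sqrt\kappa)/\gamma$. A stage therefore uses at most $5W+4(\ell/\gamma-1)(1+\sqrt\kappa)$ gradients. The proximal rule instead uses $W-1$ proximal steps on $h$.

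### 4.3 Regret Bound for RHPR

Let $w^\star=Dx^\star$. By optimality, there is $p^\star\in\partial H(w^\star)$ with $u^\star:=-D^\top p^\star\in\partial F(x^\star)$. Let $v^\star=w^\star-p^\star/\ell$. We write $\delta x=x-x^\star$, and likewise for $u$, $p$ and $v$. For the messages, put
$$\delta a^{(k)}=a^{(k)}-\beta_kAx^\star-\alpha_kBp^\star,\qquad \delta b^{(k)}=b^{(k)}-\beta_kAx^\star+\alpha_{k+1}Bp^\star .$$
Then (5) and (6) give
$$\begin{gathered}\delta a^{(k)}+\delta b^{(k-1)}=(\beta_{k-1}+\beta_k)A\,\delta x^{(k)},\\ \delta b^{(k)}=\delta a^{(k)}-\sigma_kB\,\delta p^{(k)},\qquad B^\top\delta a^{(k)}=\beta_k\delta v^{(k)}+\sigma_k\delta p^{(k)}.\end{gathered} \tag{8}$$

Define
$$\Phi(x)=F(x)-F(x^\star)-\langle u^\star,\delta x\rangle-\tfrac\mu2\|\delta x\|^2,\qquad \Psi(v)=\psi^*(v)+\psi(p^\star)-\langle p^\star,v\rangle .$$
Both are convex and non-negative, and they vanish at $x^\star$ and $v^\star$ respectively. The quality of the initialization is measured by
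$$\Gamma=F(x^{(0)})-F(\theta)+\gamma\|Dx^{(0)}\|^2 .$$
The analysis has four steps.

**i) Bounding the initial error.** Put $I_1=\frac12H^*(p^\star)$ and $I_2=\frac\mu2\|\delta x^{(0)}\|^2$. Appendix A shows that
$$I_1+I_2+\Phi(x^{(0)})\le\Gamma,\qquad \|p^\star\|^2\le4\gamma I_1 . \tag{9}$$
Thus $\gamma$, and not $\ell$, controls the size of the multiplier.

**ii) Showing that an energy does not increase.** Appendix B shows that both edge rules satisfy
$$S_k\Psi(\bar v^{(k)})\le S_{k-1}\Psi(\bar v^{(k-1)})+\omega_k\langle\delta p^{(k)},\delta v^{(k)}\rangle . \tag{10}$$
With $R^2=20\gamma\Gamma$, Appendix C deduces that
$$\|\delta a^{(k)}\|,\ \|\delta b^{(k)}\|\le R,\qquad T_W\Phi(\bar x^{(W)})+S_{W-1}\Psi(\bar v^{(W-1)})\le R^2/2 . \tag{11}$$

**iii) Passing from the energy to the objective.**

**Lemma 2 (Rate of convergence).** *Under A2 and A3,*
$$J(\bar x^{(W)})-J(x^\star)\le\frac{120\,\gamma\Gamma}{T_W}\le\frac{120\,\kappa}{\kappa+U_W^2}\,\Gamma .$$

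*Proof.* The second inequality follows from $\beta_W\ge\mu U_W+\beta_0$ and (3). For the first, abbreviate $\bar x=\bar x^{(W)}$, $\bar v=\bar v^{(W-1)}$, $T=T_W$ and $S=S_{W-1}$. We have
$$J(\bar x)-J(x^\star)=\Phi(\bar x)+\tfrac\mu2\|\delta\bar x\|^2+\mathcal D,\qquad \mathcal D:=H(D\bar x)-H(w^\star)-\langle p^\star,D\delta\bar x\rangle . \tag{12}$$

*The quadratic term.* By (8),
$$TA\,\delta\bar x=2\gamma A\,\delta x^{(0)}+\sum_{k=1}^W\alpha_k(\delta a^{(k)}+\delta b^{(k-1)}).$$
The first term has norm $(\beta_0/\mu)\sqrt{8\gamma I_2}\le R\beta_0/\mu$. Since $\sum_{k\le W}\alpha_k=(\beta_W-\beta_0)/\mu$, the right side has norm at most $2R\beta_W/\mu$. Squaring and using (3) gives
$$T\cdot\tfrac\mu2\|\delta\bar x\|^2\le R^2. \tag{13}$$

*The mismatch between the two averages.* By (8),
$$\nu_kD\delta x^{(k)}=\alpha_kB^\top(\delta a^{(k)}+\delta b^{(k-1)}),\qquad \omega_k\delta v^{(k)}=\tfrac{\sigma_k}2B^\top(\delta a^{(k)}+\delta b^{(k)}).$$
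Also $\sum_{k<W}\omega_k\delta v^{(k)}=S\,\delta\bar v+\gamma v^\star$. Summing the first identity over $k\le W$ and subtracting the sum of the second over $k<W$ gives
$$TD\delta\bar x=S\,\delta\bar v+\gamma v^\star+2\gamma D\delta x^{(0)}+B^\top\delta b^{(0)}+E_1, \tag{14}$$
where
$$E_1=\alpha_WB^\top\delta a^{(W)}+\sum_{k=1}^{W-1}\frac{\alpha_{k+1}-\alpha_k}2B^\top(\delta b^{(k)}-\delta a^{(k)}).$$
By (11), $\|E_1\|\le\sqrt2R(2\alpha_W-1)$.

*The switching term.* Take $\bar p\in\partial H(D\bar x)$ and let $e=\bar p-p^\star$. The Fenchel equalities give $\mathcal D=\langle e,D\delta\bar x\rangle-\Theta$, where
$$\Theta=H^*(\bar p)-H^*(p^\star)-\langle w^\star,e\rangle=\psi(\bar p)-\psi(p^\star)-\langle v^\star,e\rangle+\tfrac1{2\ell}\|e\|^2\ \ge0 .$$
The second expression and the Fenchel–Young inequality give
$$\Theta\ge\langle e,\delta\bar v\rangle-\Psi(\bar v)+\tfrac1{2\ell}\|e\|^2 .$$
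The first expression and $\gamma H^*(\bar p)\ge\frac12\|e+p^\star\|^2$ give
$$\gamma\Theta\ge\tfrac12\|e\|^2+\langle e,p^\star-\gamma w^\star\rangle-2\gamma I_1 .$$

By (3), $T\Theta\ge S\Theta+\gamma\Theta$. Apply the two bounds to these two terms respectively. Then substitute (14) and $B^\top\delta b^{(0)}=\beta_0D\delta x^{(0)}+2p^\star$. This yields
$$T\mathcal D\le S\Psi(\bar v)+2\gamma I_1+\langle e,E_1+E_2\rangle-\tfrac12(1+S/\ell)\|e\|^2,$$
where $E_2=\beta_0D\delta x^{(0)}+(1-\gamma/\ell)p^\star+2\gamma Dx^{(0)}$. By (9) and Cauchy–Schwarz,
$$\|E_2\|\le4\sqrt{\gamma I_2}+2\sqrt{\gamma I_1}+2\sqrt{\gamma\Gamma}\le(\sqrt{20}+2)\sqrt{\gamma\Gamma}.$$
Both $\sqrt{40}$ and $\sqrt{20}+2$ are below $6.5$, so $\|E_1+E_2\|\le13\alpha_W\sqrt{\gamma\Gamma}$. By (3), $1+S/\ell\ge\alpha_W^2$. Maximizing over $e$ gives
$$T\mathcal D\le S\Psi(\bar v)+86.5\,\gamma\Gamma .$$
Together with (11)–(13), this shows $T\,(J(\bar x)-J(x^\star))\le(10+20+86.5)\gamma\Gamma$. ∎

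**iv) Bounding the cost of the initialization.** Appendix D shows that for $\eta=(1+\kappa)^{-1/2}$,
$$\Gamma\le\frac{2\kappa}{\sqrt{1+\kappa}}\,G\,\mathcal P_N . \tag{15}$$

**Theorem 1 (Regret of RHPR for general switching cost).** *Assume A1–A3. For all $d,N,W\ge1$ and either edge rule, RHPR with $\eta=(1+\kappa)^{-1/2}$ satisfies*
$$\mathrm{Reg}\le240\,G\,\Lambda_W\,\mathcal P_N .$$
*Under A2 and A3 alone, RHPR with $\eta=1$ satisfies $\mathrm{Reg}\le120\,\kappa\gamma\,\mathcal V_N/(\kappa+U_W^2)$.*

*Proof.* By Lemma 1, the regret is the quantity bounded in Lemma 2. Inserting (15) gives the first claim. If $\eta=1$, then $x^{(0)}=\theta$ and $\Gamma=\gamma\mathcal V_N$, which gives the second. ∎

**Remark 2.** For smooth $g$, one may always run RHPR with $\gamma=\ell$. Then $\kappa=q/(1-q)^2$, and
$$\kappa+U_W^2=\kappa+\frac{\kappa^2}{1+4\kappa}(q^{-W}-q^W)^2\ge\frac{\kappa^2q^{-2W}}{1+4\kappa}.$$
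So four gradients per edge step always suffice for $\mathrm{Reg}\le960\,G\sqrt{1+\ell/\mu}\;q^{2W}\mathcal P_N$.

The same rate holds under the hypotheses of [1], if each edge step solves a strongly monotone equation in $\mathbb R^{2d}$. The proof is in Appendix G.

**Proposition 1.** *Assume A1 and A2, and assume A3 only on $\mathcal X\times\mathcal X$, with $l_g<\infty$. Then a variant of RHPR satisfies*
$$\mathrm{Reg}\le16(\ell/\mu)^2(1+2\ell/\mu)(1+2\sqrt\kappa)^2\,q^{2W-2}\,G\,\mathcal P_N .$$

## 5 Lower Bounds

In this section, algorithms may be randomized and may use unlimited computation.

### 5.1 A Matching Bound for All Parameters

**Theorem 2 (Minimax lower bound).** *There is an absolute constant $c_0>0$ with the following property. For all $G,\mu,\gamma>0$ and $\ell\in[\gamma,\infty]$, there are a ball $\mathcal X\subset\mathbb R^3$ and a switching cost satisfying A3 with $l_g=2\ell$ such that, for every $W\ge1$, every online algorithm has*
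$$\mathbb E\,\mathrm{Reg}\ge c_0\,G\,\Lambda_W\,\mathcal P_N$$
*on some instances that satisfy A1 and A2 and have arbitrarily large $\mathcal P_N$.*

The proof is in Appendix E. The difficulty is that $h\le\frac\gamma2\|\cdot\|^2$ prevents curvature $\ell\gg\gamma$ at rest. We therefore make the optimal trajectory rotate in two coordinates, which activates curvature $\ell$ in the third. The third coordinate depends on a sign that the learner sees too late.

### 5.2 The Exact Rate for Every Switching Cost

Let $\mathcal X=\mathbb R^d$ and fix $g$. Let $\mathcal R_W(g)$ be the infimum of all $C$ such that some online algorithm has $\mathbb E\,\mathrm{Reg}\le C\mathcal V_N$ on every instance satisfying A2.

**Theorem 3.** *Let $g\not\equiv0$ satisfy A3, and let $l_g<\infty$ be its least smoothness constant. Then $\lim_{W\to\infty}\mathcal R_W(g)^{1/W}=q^2$.*

The upper bound follows from Theorem 1 and $U_W\ge q^{1-W}$. The lower bound is proved in Appendix F.

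## 6 Conclusion

We determined the minimax dynamic regret of SOCO with predictions for general convex switching costs, up to an absolute constant, and attained it with a proximal algorithm. The size $\gamma$ of the switching cost decides when the window starts to help. Its smoothness $l_g$ decides when the decay becomes exponential, and at what rate.

Three questions remain. Theorem 2 uses three dimensions, and the regret may be smaller for $d\le2$ when $\gamma\ll l_g$. We do not know whether the sharp prefactor holds when A3 is imposed only on $\mathcal X\times\mathcal X$. Finally, RHPR needs to know $\mu$, which RHAPD does not, and it would be useful to remove this requirement.

## References

[1] S. Senapati, A. Shenai, K. Rajawat. Proximal algorithms for smoothed online convex optimization with predictions. arXiv:2212.04459.

[2] Y. Li, G. Qu, N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780.

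[3] Y. Li, X. Chen, N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. arXiv:1906.11378.

[4] Y. Li, N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. arXiv:2011.12539.

[5] Y. Lin, J. Gan, G. Qu, Y. Kanoria, A. Wierman. Decentralized online convex optimization in networked systems. arXiv:2207.05950.

[6] Y. Lin, G. Goel, A. Wierman. Online optimization with predictions and non-convex losses. arXiv:1911.03827.

[7] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. NeurIPS, 2019.

[8] L. Zhang, L. He, W. Jiang, S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370.

[9] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

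[10] A. Mokhtari, S. Shahrampour, A. Jadbabaie, A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. CDC, 2016.

[11] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

[12] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. arXiv:1410.8479.

[13] L. Briceño-Arias, F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190.

[14] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.

[15] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[16] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett., 2018.

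[17] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. Math. Program., 2023.

[18] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

## Appendix A (Initial error)

We prove (9). The bound $\|p^\star\|^2\le4\gamma I_1$ restates $H^*(p^\star)\ge\|p^\star\|^2/(2\gamma)$. By the definitions of $\Phi$ and $u^\star$,
$$\Phi(x^{(0)})+I_2=F(x^{(0)})-F(x^\star)+\langle p^\star,Dx^{(0)}\rangle-\langle p^\star,w^\star\rangle .$$
Here $F(x^\star)\ge F(\theta)$ and $\langle p^\star,w^\star\rangle=H(w^\star)+H^*(p^\star)\ge2I_1$. Moreover,
$$\langle p^\star,Dx^{(0)}\rangle\le\tfrac1{4\gamma}\|p^\star\|^2+\gamma\|Dx^{(0)}\|^2\le I_1+\gamma\|Dx^{(0)}\|^2 .$$
Hence $\Phi(x^{(0)})+I_2\le\Gamma-I_1$. ∎

## Appendix B (Inequality for the edge step)

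We prove (10) for each rule.

*Proximal rule.* We have $p\in\partial H(w)$ and $c=\beta_kw+2\alpha_kp=\beta_kv^{(k)}+\sigma_kp$, so $p=p^{(k)}$. By (1), $\delta p^{(k)}\in\partial\Psi(v^{(k)})$. Hence $\Psi(v^{(k)})\le\langle\delta p^{(k)},\delta v^{(k)}\rangle$, and convexity of $\Psi$ gives (10).

*Gradient rule.* Drop the index $k$ from $s$, $r$ and $K$. By (2), $s=(\alpha_{k+1}-\alpha_k)/(\alpha_{k+1}+\alpha_k)\in(0,1)$. Let $m=\ell\alpha_k^2/S_{k-1}$, which is at least 1 by (3). Bernoulli's inequality gives
$$\frac{S_k}{S_{k-1}}=1+m\Big(\frac{\alpha_{k+1}^2}{\alpha_k^2}-1\Big)\le\Big(\frac{1+s}{1-s}\Big)^{2m}\le(1-s)^{-4m}\le(1-s)^{-K}.$$
Therefore $1-r\le s$.

Fix $j$, and let $y$ be the point at which (7) evaluates $\nabla H$. Since $s\sigma_k/\beta_k=1/\ell$,
$$v':=y-p^{[j]}/\ell=(1-s)\hat v^{[j-1]}+s\,v^{[j]} .$$
By (1), $\delta p^{[j]}\in\partial\Psi(v')$. Apply the subgradient inequality at the points $\hat v^{[j-1]}$ and $v^\star$, with weights $1-s$ and $s$:
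$$\Psi(v')\le(1-s)\Psi(\hat v^{[j-1]})+s\langle\delta p^{[j]},\delta v^{[j]}\rangle .$$
The point $\hat v^{[j]}$ is the convex combination of $\hat v^{[j-1]}$ and $v'$ that puts weight $(1-r)/s$ on $v'$. Hence
$$\Psi(\hat v^{[j]})\le r\,\Psi(\hat v^{[j-1]})+(1-r)\langle\delta p^{[j]},\delta v^{[j]}\rangle .$$
Iterate this and use $r^K=S_{k-1}/S_k$. With $\lambda_j$ the averaging weights that define $v^{(k)}$, we get
$$S_k\Psi(\bar v^{(k)})\le S_{k-1}\Psi(\bar v^{(k-1)})+\omega_k\sum_j\lambda_j\langle\delta p^{[j]},\delta v^{[j]}\rangle .$$
The function $v\mapsto\langle(c-\beta_kv)/\sigma_k-p^\star,\,v-v^\star\rangle$ is concave. By Jensen's inequality, the last sum is at most $\langle\delta p^{(k)},\delta v^{(k)}\rangle$. ∎

## Appendix C (Energy inequality)

We prove (11). Optimality in (5) gives $u\in\partial F(x^{(k)})$ with
$$A^\top\delta b^{(k-1)}=2\beta_{k-1}\delta x^{(k)}+\alpha_k\delta u .$$
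Expanding the first identity in (8), and using $\beta_k-\beta_{k-1}=\mu\alpha_k$, gives
$$\|\delta a^{(k)}\|^2=\|\delta b^{(k-1)}\|^2-2\nu_k\langle\delta u-\mu\,\delta x^{(k)},\delta x^{(k)}\rangle\le\|\delta b^{(k-1)}\|^2-2\nu_k\Phi(x^{(k)}). \tag{16}$$
The inequality holds because $\delta u-\mu\,\delta x^{(k)}\in\partial\Phi(x^{(k)})$. The other two identities in (8) give
$$\|\delta b^{(k)}\|^2=\|\delta a^{(k)}\|^2-2\omega_k\langle\delta p^{(k)},\delta v^{(k)}\rangle . \tag{17}$$

Define the energy as the squared error of the current message vector plus the current values of $2T\Phi(\bar x)$ and $2S\Psi(\bar v)$. A node step does not increase it, by (16) and convexity of $\Phi$. An edge step does not increase it, by (17) and (10).

Initially, $\delta b^{(0)}=\beta_0A\delta x^{(0)}+Bp^\star$, so
$$\|\delta b^{(0)}\|^2\le4\beta_0^2\|\delta x^{(0)}\|^2+4\|p^\star\|^2\le16\gamma(I_1+I_2).$$
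Also $\Psi(0)=\psi(p^\star)\le2I_1$. By (9), the initial energy is at most
$$16\gamma(I_1+I_2)+4\gamma\Phi(x^{(0)})+4\gamma I_1\le20\gamma\Gamma .$$
All three parts of the energy are non-negative, so (11) follows. ∎

## Appendix D (Cost of the initialization)

We prove (15). On the segment from $\theta_t$ to a point $x\in\mathcal X$, the slope of $f_t$ starts non-negative, grows at rate at least $\mu$, and never exceeds $G$. Hence $\|x-\theta_t\|\le G/\mu$.

Let $e_t=\|\theta_t-x_{t-1}^{(0)}\|\le G/\mu$ and $e_0=0$. Then $e_t\le(1-\eta)e_{t-1}+\|\theta_t-\theta_{t-1}\|$, so $\sum_te_t\le\mathcal P_N/\eta$. Therefore
$$\Gamma\le\sum_t\big(G(1-\eta)e_t+\gamma\eta^2e_t^2\big)\le G\mathcal P_N\Big(\frac1\eta-1+\kappa\eta\Big).$$
Finally, $1/\eta-1\le\kappa\eta$ when $\eta=(1+\kappa)^{-1/2}$. ∎

## Appendix E (Proof of Theorem 2)

In this appendix, $C$, $C_1$ and $c$ denote positive absolute constants.

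**The switching cost.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $p=(p',p'')$. Define $h$ by
$$h^*(p)=\tfrac1\gamma\max\{|p'|^2,|p''|^2\}+\tfrac1{2\ell}\|p\|^2 .$$
Then $h^*(0)=0$, $h^*\ge\frac1{2\gamma}\|\cdot\|^2$, and $h^*$ is $1/\ell$-strongly convex. So $g(x,y)=h(x-y)$ satisfies A3, and $h$ is even. If $|p'|=|p''|$, both branches of the maximum are active, and hence
$$p\in\partial h(w)\quad\text{for both}\quad w=\tfrac p\ell+\tfrac2\gamma(0,p'')\quad\text{and}\quad w=\tfrac p\ell+\tfrac2\gamma(p',0). \tag{18}$$

**Parameters.** Set
$$n=\lceil\sqrt\kappa/2\rceil,\qquad \rho=\sqrt\kappa+\sum_{j=0}^{W-1}q^j,\qquad M=\lceil\rho/4\rceil,\qquad m=W+M-1 .$$
Then $\kappa\le4n^2$, $n(n-1)\le\kappa/2$ and $n\le\min\{\rho,2\sqrt{1+\kappa}\}$.

From $(1-q)^2=q\mu/\ell\le1/\kappa$ we get $(1-q)\rho\le2$. Bernoulli's inequality then gives $q^{M-1}\ge\frac12$. For finite $\ell$, the same identity gives $1/(1-q)\le1+\sqrt{\ell/\mu}$. So in all cases
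$$\rho/\ell\le(1+2\sqrt\kappa)/\gamma\le5n/\gamma .$$

**One round.** We number the stages of a round from $t=0$. For $\varepsilon>0$, define $\zeta_t$, $z_t$ and $y_t$ recursively by
$$\begin{aligned}\zeta_t&=\varepsilon t &&(0\le t\le n),\\ \zeta_{t+1}&=\zeta_t+\mu z_t &&(n\le t<n+m),\\ \zeta_{n+m+j}&=(1-j/n)\,\zeta_{n+m} &&(0\le j\le n),\end{aligned}$$
$$z_t=\sum_{j=0}^t\Big(\frac1\ell+\frac2\gamma\mathbf 1_{j\le n}\Big)\zeta_j,\qquad y_t=\sum_{j=0}^t\Big(\frac1\ell+\frac2\gamma\mathbf 1_{j>n}\Big)\zeta_j\,\mathrm e^{\mathrm ij/n}.$$

Draw a uniform sign $\xi$. For $0\le t<2n+m$, let
$$p_t=(\zeta_t\mathrm e^{\mathrm it/n},\ \xi\zeta_t),\qquad x_t^\star=(y_t,\ \xi z_t).$$
The second half of the round repeats these multipliers and increments with the opposite sign, which returns $x^\star$ to $0$. The instance is a sequence of rounds with independent signs. Each round starts with $p=0$, and we set $p=0$ after the last stage. By (18), $p_t\in\partial h(x_t^\star-x_{t-1}^\star)$ throughout.

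Let $\vartheta_t=x_t^\star-(p_{t+1}-p_t)/\mu$. Call the stages $0\le t<n+m$ of a round *hidden*. For these, let $\lambda_t=\zeta_{t+1}-\zeta_t-\mu z_t$ and
$$f_t(y,z)=\tfrac\mu2|y-\vartheta_t'|^2+\tfrac\mu2z^2+\lambda_t|z| .$$
For $t<n$ we have $\mu z_t\le\frac{3\varepsilon}{2\kappa}n(n-1)\le\varepsilon$, and for $t\ge n$ we have $\lambda_t=0$. So $0\le\lambda_t\le\varepsilon$. At all other stages, let $f_t(x)=\frac\mu2\|x-\vartheta_t\|^2$.

In both cases $p_{t+1}-p_t\in\partial f_t(x_t^\star)$, so $x^\star$ is the offline optimum. All costs up to the last hidden stage of a round are independent of that round's sign.

**Size of the instance.** The pairs $(z_{n+j-1},\zeta_{n+j})$ obey the recursion (2), with initial values $z_n$ and $\zeta_n$ in place of $\alpha_1$ and $\beta_0$. Since $z_n\ge n\zeta_n/\gamma$, we have $\zeta_n\le2\mu\sqrt\kappa\,z_n$. Then (4) gives, for $1\le j\le m$,
$$\zeta_{n+j}\le\mu z_nq^{1-j}\Big(\sum_{k=0}^{m-1}q^k+2\sqrt\kappa\Big)\le Zq^{m-j},\qquad Z:=3\mu z_n\rho\,q^{1-m}.$$
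The sequence $\zeta$ is unimodal, with $\max_t\zeta_t\le Z$ and $\sum_t\zeta_t\le(2n+\frac54\rho)Z\le4\rho Z$. Put $r=nZ/\gamma$, so that $Z/n\le4\mu r$. We need four estimates.

1. We have $z_t\le z_n+4\rho Z/\ell\le3r+20r$.

2. The coefficients in the sum defining $y_t$ are unimodal and at most $3Z/\gamma$. Every sum of consecutive terms $\mathrm e^{\mathrm ij/n}$ has modulus at most $3n$. Decomposing the coefficients into level sets gives $|y_t|\le9r$.

3. Extend $\zeta$ by zero, and let $\Delta$ be the forward difference. Then $|\Delta\zeta_t|\le\max\{Z/n,\mu\max_jz_j\}\le23\mu r$. Hence $\|\Delta p_t\|\le\sqrt2\,|\Delta\zeta_t|+Z/n\le C\mu r$.

4. The sequence $\Delta\zeta$ is monotone on each of the three phases, so $\sum|\Delta^2\zeta_t|\le C\mu r$. By the product rule, each half round contributes
$$\sum\|\Delta^2p_t\|\le2\sum|\Delta^2\zeta_t|+\frac2n\sum|\Delta\zeta_t|+\frac1{n^2}\sum\zeta_t\le\frac{C\mu\rho r}n,$$
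and also $\sum\|\Delta x_t^\star\|\le\frac4\gamma\sum\zeta_t\le16\rho r/n$.

By estimates 1–3, all $x_t^\star$ and $\vartheta_t$ lie in the ball $\mathcal X$ of radius $C_1r$ about $0$. Since $\varepsilon\le Z/n\le4\mu r$, each $f_t$ is $(2C_1+4)\mu r$-Lipschitz on $\mathcal X$. The construction is linear in $\varepsilon$, so we can choose $\varepsilon$ to make $(2C_1+4)\mu r=G$. Then A1 and A2 hold, and $\mathcal X$ does not depend on $W$.

The minimizer $\theta_t$ equals $\vartheta_t$, except that its last coordinate is zero at hidden stages. This adds at most $Cr$ to the path length of a round. By estimate 4 and $n\le\rho$, each round contributes at most $C\rho r/n$ to $\mathcal P_N$. It also contributes at least a fixed positive amount, because the last coordinate of $\theta_t$ leaves zero at $t=n+m$.

**Regret.** At each of the $M$ stages $n\le t<n+M$, the window ends at a hidden stage. The action is therefore independent of $\xi$, and $\mathbb E\|x_t-x_t^\star\|^2\ge z_t^2\ge z_n^2$. Since $J(x)-J(x^\star)\ge\frac\mu2\|x-x^\star\|^2$, each round contributes at least $\mu\rho z_n^2/8$ to the expected regret.

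Let $V=q^{1-W}\sum_{j<W}q^j$. Then $V\le2U_W$ and $q^{1-W}=q+(1-q)V$. Hence
$$\rho\,q^{1-W}=\sqrt\kappa\,q^{1-W}+V\le\sqrt\kappa+2V\le\sqrt\kappa+4U_W .$$
Using $q^{M-1}\ge\frac12$,
$$z_n=\frac{Zq^{m-1}}{3\mu\rho}\ge\frac{\kappa r}{6n(\sqrt\kappa+4U_W)} .$$
So the expected regret per round is at least
$$c\,\frac{\mu r\,\kappa^2}{n(\kappa+U_W^2)}\cdot\frac{\rho r}n\ \ge\ \frac{c}{2(2C_1+4)}\,G\Lambda_W\cdot\frac{\rho r}n .$$
Some choice of signs achieves at least the average regret. Comparing with the bound on the path length, and taking many rounds, proves the theorem. ∎

## Appendix F (Lower bound in Theorem 3)

Fix $\tilde\ell\in(0,\ell)$, and define $\tilde q$ and $\tilde U_t$ from $\tilde\ell$. There are a point $w$ and a unit vector $e$ such that
$$\chi(s)=\langle\nabla h(w+se)-\nabla h(w),e\rangle$$
has a derivative $\ell'>\tilde\ell$ at $0$. Otherwise the second derivative of $h$ along every line would be at most $\tilde\ell$ almost everywhere. Then $\frac{\tilde\ell}2\|\cdot\|^2-h$ would be convex, so $h$ would be $\tilde\ell$-smooth, contradicting the minimality of $\ell$.

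Let $N=W+1$ and $z_t=\varepsilon\tilde U_t/\tilde U_N$. Consider the trajectories $x_t=tw$ and $\tilde x_t=tw+z_te$. Their multipliers are $p_t=\nabla h(w)$ and $\tilde p_t=\nabla h(\tilde x_t-\tilde x_{t-1})$. For $1\le t\le W$, put $u_t=\tilde p_{t+1}-\tilde p_t$.

We have $z_{t+1}-2z_t+z_{t-1}=\mu z_t/\tilde\ell$ and $z_{t+1}\le(2+\mu/\tilde\ell)z_t$. Hence
$$\langle u_t,e\rangle=\chi(z_{t+1}-z_t)-\chi(z_t-z_{t-1})=\big(\ell'/\tilde\ell+o(1)\big)\mu z_t$$
as $\varepsilon\to0$, uniformly in $t$ and $W$. Fix $\varepsilon>0$, independent of $W$, so that $\langle u_t,e\rangle\ge\mu z_t$. For $t\le W$, let
$$f_t(x)=\tfrac\mu2\|x-x_t\|^2+\max\{0,\langle u_t-\mu z_te,\ x-x_t\rangle\}.$$
Then $0\in\partial f_t(x_t)$ and $u_t\in\partial f_t(\tilde x_t)$.

The choice $f_N(x)=\frac\mu2\|x-x_N-p_N/\mu\|^2$ makes the first trajectory optimal. The same choice with $\tilde x_N$ and $\tilde p_N$ makes the second one optimal. Both instances have $\mathcal V_N\le C'N$, with $C'$ independent of $W$.

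The two instances look identical at time 1, and their optimal first actions are $z_1$ apart. By strong convexity, one of them has expected regret at least $\mu z_1^2/8$. Since $\tilde U_N\le N\tilde q^{-W}$,
$$\mathcal R_W(g)\ge\frac{\mu\varepsilon^2\,\tilde q^{\,2W}}{8C'N^3}.$$
Take $W$-th roots, let $W\to\infty$, and then let $\tilde\ell\uparrow\ell$. ∎

## Appendix G (Proof of Proposition 1)

Work in the linear span of $\mathcal X$, so that $\mathcal X$ has non-empty interior. Inside $\mathcal X^2$, the mollifications of $g$ have Hessians between $0$ and $2\ell I$. Hence $\nabla g-\ell I$ is $\ell$-Lipschitz on $\mathcal X^2$.

Let $\Pi$ be the projection onto $\mathcal X^2$, and put $\mathcal G(y)=\nabla g(\Pi y)+\ell(y-\Pi y)$. Then $\mathcal G-\ell I=(\nabla g-\ell I)\circ\Pi$ is $\ell$-Lipschitz everywhere. Equivalently,
$$\|\mathcal G(y)-\mathcal G(y')\|^2\le2\ell\,\langle\mathcal G(y)-\mathcal G(y'),y-y'\rangle .$$

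Run Algorithm 1 with $\beta_0=0$ and $b^{(0)}=0$, and play $x^{(W)}$ instead of the average. At edge $t$, with $\mathsf a=(a_t^-,a_{t-1}^+)$, solve the strongly monotone equation $\beta_ky+\alpha_k\mathcal G(y)=\mathsf a$. Return $\mathsf b=(b_t^-,b_{t-1}^+)=\mathsf a-\sigma_k\mathcal G(y)$.

In the definition of the message errors, replace $Bp^\star$ by the message vector $\mathsf g$ whose pair at edge $t$ is $\nabla g(x_t^\star,x_{t-1}^\star)$, with $\mathsf g_N^+=0$. Take $u^\star=-A^\top\mathsf g$. Then (16) is unchanged, and at each edge
$$\|\delta\mathsf b\|^2=\|\delta\mathsf a\|^2-2\omega_k\Big(\langle\delta\mathcal G,\delta y\rangle-\tfrac1{2\ell}\|\delta\mathcal G\|^2\Big)\le\|\delta\mathsf a\|^2 .$$
Thus $\|\delta b^{(W-1)}\|\le\|\mathsf g\|$.

At the last node step, $\alpha_W\langle\delta u,\delta x\rangle\le\sqrt2\,\|\mathsf g\|\,\|\delta x\|$ and $\mu\|\delta x\|^2\le\langle\delta u,\delta x\rangle$. By convexity of $F$ and smoothness of $g$,
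$$\mathrm{Reg}\le\langle\delta u,\delta x\rangle+2\ell\|\delta x\|^2\le\Big(1+\frac{2\ell}\mu\Big)\frac{2\|\mathsf g\|^2}{\mu\alpha_W^2}.$$
By (2) and (4), $\alpha_W=U_W-U_{W-1}\ge q^{1-W}/2$.

It remains to bound $\mathsf g$. The gradient of $g$ vanishes on the diagonal, so $\|\mathsf g\|^2\le2\ell^2\|Dx^\star\|^2$. Next,
$$\tfrac\mu2\|x^\star-\theta\|^2\le J(\theta)-J(x^\star)\le\tfrac\gamma2\mathcal V_N,$$
so $\|Dx^\star\|\le(1+2\sqrt\kappa)\sqrt{\mathcal V_N}$. Finally, $\mathcal V_N\le G\mathcal P_N/\mu$ by Appendix D. Combining these bounds proves the proposition. ∎
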